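\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\sup\mathrm{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\lm}{{\triangleleft}}
\newcommand{\rmk}{{\triangleright}}

\begin{document}
\title{Safety Control of Modular Discrete-Event Systems with Finitely Many Coordinator Modes Is Decidable Exactly for Multilevel Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local supervisors often cannot realize the supremal controllable sublanguage of a global specification. This paper asks whether they can once a coordinator may announce one of finitely many modes before the plant starts. Specifications are regular and prefix-closed, and each supervisor is a finite automaton observing the events of its own subsystem. Neither the number of modes nor the size of the supervisors is bounded in advance. The question is proven decidable for multilevel architectures, in which the groups of subsystems that share events are pairwise nested or disjoint, and the modes are computed whenever they exist. No decomposability, observer, or control consistency assumption is needed. For two subsystems the question is decided in polynomial time. For every architecture that is not multilevel, and in which no local event set contains another, it is undecidable even if all events are controllable. The main tool is an elimination theorem for prefix equations in free profinite monoids.
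\end{abstract}

\section{Introduction}
This paper studies how much of the behavior permitted by a global supervisor can be retained by local supervisors and a coordinator. The plant is a modular discrete-event system, that is, a synchronous product of finite generators. For a safety specification, the best behavior that a global supervisor can achieve is the supremal controllable sublanguage \cite{RW89}. Local supervisors can only achieve synchronous products of local languages \cite{WH91}, and the global optimum need not be such a product.

Komenda, Masopust, and van Schuppen \cite{KMS10} approach this gap by making a set of coordinator events available to both of two subsystems. For conditionally decomposable specifications, they characterize the languages achievable in their scheme. Under observer and control consistency conditions, they also show that the scheme attains the global optimum. The conditions were weakened in \cite{KMS15}, and coordinators were arranged in several levels in \cite{KMS13}. A specification that is not conditionally decomposable is handled by enlarging the coordinator event set. Every occurrence of an added event must then be communicated for as long as the plant runs.

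The scheme of \cite{KMS10} is modeled on conditional independence in probability, and this analogy suggests another remedy. Dependent random variables may become independent given a finite latent variable. Accordingly, we let the coordinator select one of finitely many \emph{modes} and announce it before the plant starts. Each mode fixes the local supervisors, and nothing is communicated afterwards beyond the events that were already shared. Every mode must be safe, and every word of the global optimum must be possible in some mode. The question is whether a finite amount of additional coordination, spent once, closes the gap between local and global control.

We determine exactly for which architectures this question is decidable, for regular prefix-closed specifications and finite-state supervisors.
\begin{itemize}
\item It is decidable for all multilevel architectures, with any number of subsystems and levels and with arbitrary uncontrollable events. The modes can be computed if they exist (Theorem~\ref{thm:dec}).
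\item For two subsystems, the setting of \cite{KMS10}, it is decidable in polynomial time (Theorem~\ref{thm:poly}).
\item After subsystems with nested event sets have been merged, every architecture that is not multilevel makes it undecidable (Theorem~\ref{thm:undec}). An example is a line of three subsystems whose two ends have private events.
\end{itemize}
Thus the multilevel structure, introduced as a design method, is also the boundary of decidability for this problem.

The case of a single mode is classical \cite{WH91,RW92}. Finite unions of products of arbitrary regular languages were studied in \cite{Dub86,CMT99,BBL05}. For two event sets, Berstel, Boasson, and Latteux \cite{BBL05} decide whether a prescribed number of products suffices, and they leave the unbounded question open. We settle what we need of that question in an auxiliary lemma. It gives only a necessary condition for control, because the language of a supervisor must be prefix-closed and controllable (see Example~\ref{ex}). Most of our work concerns these two requirements. If all events are controllable, our problem is that of implementing a language by a synchronous product of transition systems with several initial states, cf.\ \cite{Ste06}. We know of no earlier solution even in that case.

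Multi-decision control \cite{CK11} also uses several families of supervisors, but it fuses their decisions at every step. The undecidability results of \cite{Tri04,LSS16,Yin26} concern decentralized observation, the existence of a single family of supervisors, and the fusion of local decisions. Our decision procedure uses equations associated with graphs, which come from finite semigroup theory \cite{AS00}. The closest result there that we know describes stabilizers, which correspond to graphs with one vertex \cite{HRS10}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:concepts} introduces modes and architectures. Section~\ref{sec:dec} solves the problem for multilevel architectures. Section~\ref{sec:two} gives the polynomial test, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:concl} lists what remains open.

\section{Control of modular discrete-event systems}\label{sec:prelim}
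A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function. Its language $L(G)$ consists of all words that can be executed from the initial state. The prefix closure of a language $N$ is denoted by $\overline N$.

The \emph{natural projection} $P_C$ erases all events outside $C$, whatever its domain. If $C$ is understood and $P_C(x)=t$, we say that $x$ \emph{lies over} $t$. The \emph{synchronous product} of languages $N_i\subseteq A_i^*$ is the set $\|_iN_i$ of words $w$ over $\bigcup_iA_i$ such that $P_{A_i}(w)\in N_i$ for all $i$. We use the standard identity (see, e.g., \cite{KMS10})
\begin{equation}\label{eq:distr}
P_C(N_1\|N_2)=P_C(N_1)\,\|\,P_C(N_2)\qquad\text{if }A_1\cap A_2\subseteq C .
\end{equation}

A \emph{plant} consists of generators $G_i$ over event sets $E_i$, for $i\in I=\{1,\dots,n\}$, and a set $E_u\subseteq E=\bigcup_iE_i$ of uncontrollable events. We write
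\[
L_i=L(G_i),\qquad L=\|_iL_i,\qquad P_i=P_{E_i},\qquad E_{i,u}=E_i\cap E_u .
\]
A prefix-closed language $M\subseteq L$ is \emph{controllable} with respect to $L$ if $ME_u\cap L\subseteq M$. The closed-loop languages of finite-state supervisors are exactly the nonempty, regular, prefix-closed, controllable sublanguages of the plant language. Every regular prefix-closed specification $K\subseteq L$ has a supremal controllable sublanguage $\supC(K,L,E_u)$. It is computable in polynomial time from generators for $K$ and $L$ \cite{RW89}.

\section{Concepts}\label{sec:concepts}
\begin{definition}
A \emph{mode} is a tuple $(M_1,\dots,M_n)$ in which each $M_i\subseteq L_i$ is nonempty, regular, prefix-closed, and controllable with respect to $L_i$ and $E_{i,u}$. Its \emph{behavior} is $\|_iM_i$. A language is \emph{finitely coordinable} if it is the union of the behaviors of finitely many modes.
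\end{definition}

Every finitely coordinable language is controllable with respect to $L$. The scheme of \cite{KMS10} is obtained by taking $E_i\cup E_k$ as the local event sets and $G_i\|G_k$ as the local plants, where $G_k$ is the coordinator and $E_k$ its event set. The supervisor of the coordinator can be composed with each local supervisor. Hence the finite-state closed loops of that scheme are behaviors of single modes.

\begin{prob}\label{prob}
Given a plant and a generator for a language $K\subseteq L$, decide whether $K$ is finitely coordinable.
\end{prob}

To find out whether finitely many modes attain the global optimum for a specification, one applies Problem~\ref{prob} to its supremal controllable sublanguage, provided that this is nonempty.

\begin{exmp}\label{ex}
Let $E_1=\{a,c\}$ and $E_2=\{b,c\}$, let all events be controllable, and let $L_1=\overline{c^*ac^*}$ and $L_2=\overline{c^*b}$. Think of $c$ as a clock.

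The specification that $a$ and $b$ do not both occur is not a product. It is achieved with two modes, one disabling $a$ and the other disabling $b$.

The specification that $a$ and $b$ do not occur in the same clock period is
\[
K=L\setminus(c^*a\,\|\,c^*b).
\]
It is a union of two products of regular languages, and each of its words belongs to a safe mode. However, it is not finitely coordinable. Otherwise, color each pair $k<l$ by a mode that permits $c^kac^{l-k}b$. By Ramsey's theorem, there are $k<l<m$ such that $(k,l)$ and $(l,m)$ have the same color. In this mode $c^la\in M_1$ and $c^lb\in M_2$, so it permits $c^lab\notin K$.
\end{exmp}

If $E_i\subseteq E_j$ for some $i\ne j$, then $G_i$ and $G_j$ can be replaced by $G_i\|G_j$ without changing the behaviors of modes. Indeed, $M_i\|M_j$ is controllable with respect to $L_i\|L_j$. Conversely, a closed-loop language $M$ of $G_i\|G_j$ is the product of $M_i=L_i$ and $M_j=ME_{j,u}^*\cap L_j$. The next definition assumes that such subsystems have been merged.

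\begin{definition}\label{def:arch}
The \emph{location} of an event $a$ is the set $\{i\mid a\in E_i\}$. An \emph{architecture} is a family $\cA$ of nonempty subsets of $I$ such that, for all $i\ne j$, some member contains $i$ but not $j$. A plant \emph{has architecture} $\cA$ if $\cA$ is the set of locations of its events. An architecture, or a plant, is \emph{multilevel} if any two of its locations are disjoint or nested.
\end{definition}

An architecture does not bound the number of events with a given location. Every plant with two subsystems is multilevel. So is every plant in which the shared events are common to all subsystems.

\section{Control synthesis for multilevel architectures}\label{sec:dec}
Throughout this section the plant is multilevel. We first test whether $K$ is a finite union of products. We then show that the only remaining obstacle is a solution of certain equations in limits of words. Finally, we solve these equations one level at a time.

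\subsection{Auxiliary results}
Let $n\ge2$ and $i\in I$. The locations that contain $i$ and have at least two elements form a chain. Hence there is $j\neq i$ with
\begin{equation}\label{eq:leaf}
C:=E_i\cap E'\subseteq E_j,\qquad\text{where }E'=\textstyle\bigcup_{l\ne i}E_l .
\end{equation}
Deleting subsystem $i$ leaves the locations pairwise disjoint or nested.

From now on, a \emph{product} is a language $\|_iN_i$ with regular $N_i\subseteq E_i^*$. We use the following theorem of Weber and Seidl \cite{WS91}. In a nondeterministic automaton all of whose states lie on accepting paths, the number of accepting paths of a word is unbounded if and only if there are states $p\ne q$ and one word that labels paths
\begin{equation}\label{eq:ida}
p\to p,\qquad p\to q,\qquad q\to q .
\end{equation}
This condition is decidable. The use of least representatives in the next proof follows \cite{CCG06}.

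\begin{lem}\label{lem:union}
It is decidable whether a regular language $K\subseteq E^*$ is a finite union of products. If it is, such a union can be computed.
\end{lem}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Take $i,j,C,E'$ as in \eqref{eq:leaf}. It is necessary that the events of $E_i\setminus C$ commute with those of $E'\setminus C$ in the minimal complete automaton of $K$. We test this and assume that it holds. If $x\in E_i^*$ and $y\in E'^*$ lie over the same word of $C^*$, all words of $\{x\}\|\{y\}$ then act alike on this automaton. Let $\pr xy$ denote any of them.

Call $x,x'\in E_i^*$ \emph{equivalent} if they lie over the same $t$ and
\[
\pr xy\in K\iff\pr{x'}y\in K\qquad\text{for all $y$ over $t$.}
\]
If $K$ is a union of $m$ products, there are at most $2^m$ classes over each $t$.

Write $x=v_0c_1v_1\cdots c_lv_l$, where $c_1\cdots c_l=P_C(x)$, and encode it as
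\[
(\$,\delta_{v_0})(c_1,\delta_{v_1})\cdots(c_l,\delta_{v_l}),
\]
where $\delta_v$ is the transformation of states induced by $v$. Encode $y$ in the same way. The codes are words over finite alphabets, and an automaton reading two codes in parallel decides whether $\pr xy\in K$. Relations recognized in this way are effectively closed under Boolean operations and quantification. Therefore the equivalence is such a relation, and the set $R$ of lexicographically least codes of its classes is regular.

Take a deterministic automaton for $R$ whose states remember the last letter, and erase the second components of its labels. The resulting automaton has as many accepting paths on $\$t$ as there are classes over $t$. By \eqref{eq:ida} we can decide whether this number is bounded. If it is not, the answer is negative.

If it is bounded, let $X_r$ be the set of those $x$ whose class is the $r$th class over $P_C(x)$, ordered by least codes. Each $X_r$ is effectively regular, and we compute these sets until the first empty one. Put $Y_r=P_{E'}(K\cap P_i^{-1}(X_r))$. By the definition of the equivalence,
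\[
K=\textstyle\bigcup_rX_r\|Y_r .
\]
So $K$ is a finite union of products if every $Y_r$ is one with respect to $(E_l)_{l\ne i}$. Conversely, if $K$ is a finite union of products $\|_lN_l$, then by \eqref{eq:distr} $Y_r$ is the union of the languages $P_C(N_i\cap X_r)\,\|\,(\|_{l\ne i}N_l)$. These are products, because $C\subseteq E_j$. The induction hypothesis for the $Y_r$ completes the proof.
\end{proof}

Next, we recall the free profinite monoid $\widehat{A^*}$ over a finite set $A$; see \cite{Alm94}. It is a compact metrizable monoid in which $A^*$ is dense, and its elements are called \emph{pseudowords}. Natural projections and morphisms into finite monoids extend continuously to pseudowords. Two pseudowords are equal if they have the same image under every morphism into a finite monoid.

If a morphism $h$ into a finite monoid recognizes $N\subseteq A^*$, the topological closure $\widehat N$ consists of the pseudowords $x$ with $h(x)\in h(N)$. On regular languages, closure commutes with Boolean operations, concatenation, projections, and inverse projections. Let $[x]_k$ denote the set of words that have the same image as $x$ under all morphisms into monoids with at most $k$ elements. It is a nonempty regular language, and for each $k$ there are finitely many such sets.

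For $m\ge0$ the limit $x^{\omega-m}=\lim_kx^{k!-m}$ exists. We write $x^\omega$ if $m=0$ and $x^-$ if $m=1$. The pseudoword $xx^-=x^\omega$ is idempotent. If $yx=y$, then $yx^{\omega-m}=y$, and if $xx=x$, then $x^-=x$.

The next lemma collects known properties, cf.\ \cite{HRS10}. Part (iii) rests on a theorem of Le Saec, Pin, and Weil \cite{LPW91}: every finite semigroup is a quotient of a finite semigroup in which $st=s$ implies $t^2=t$.

\begin{lem}\label{lem:pseudo}
The following hold for pseudowords.
\begin{enumerate}
\item[(i)] If $ap=bq$, there is $r$ such that either $ar=b$ and $p=rq$, or $br=a$ and $q=rp$.
\item[(ii)] If $x$ lies over $ab$, then $x=x'x''$ with $x'$ over $a$ and $x''$ over $b$.
\item[(iii)] If $yz=yz'=y$, then $zz=z$ and $zz'z=zz'$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The closure of $[a]_k[p]_k\cap[b]_k[q]_k$ contains $ap$, so this language is nonempty. Comparing the two factorizations of one of its words gives a word $r_k$ for which one alternative holds in all monoids with at most $k$ elements. The same alternative occurs for infinitely many $k$. Take an accumulation point of the corresponding $r_k$.

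(ii) For every $k$, the pseudoword $x$ belongs to the closure of
\[
P_C^{-1}([a]_k[b]_k)=P_C^{-1}([a]_k)\,P_C^{-1}([b]_k).
\]
Factor $x$ accordingly and take an accumulation point of the pairs of factors.

(iii) We may assume $z\ne\eps$. By the cited theorem, every morphism from $A^+$ into a finite semigroup factors through a finite semigroup in which $st=s$ implies $t^2=t$. Hence $zz=z$, and similarly $z'z'=z'$. By (i), $z=rz'$ or $z'=rz$ for some $r$. Thus $zz'=z$ or $z'z=z'$, and both give $zz'z=zz'$.
\end{proof}

A tuple of pseudowords $x_i\in\widehat{E_i^*}$ is \emph{consistent} if $x_i$ and $x_j$ have the same projection to $E_i\cap E_j$, for all $i$ and $j$.

\begin{lem}\label{lem:glue}
If $(x_i)_i$ is consistent and $x_i\in\widehat{N_i}$ for regular $N_i\subseteq E_i^*$, then $\|_iN_i\ne\emptyset$.
\end{lem}
\begin{proof}
This is clear for $n=1$. Otherwise take $i,j,C$ as in \eqref{eq:leaf}, delete $N_i$, and replace $N_j$ by $N_j\|P_C(N_i)$. By consistency, the closure of the new language contains $x_j$. By \eqref{eq:distr}, the new product is a projection of the old one. The claim follows by induction.
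\end{proof}

\subsection{Obstructions to finite coordination}
Let $K\subseteq L$ be a finite union of products. Choose morphisms $h_i$ from $E_i^*$ into finite monoids that recognize $L_i$, $E_{i,u}^*$, and the $i$th component of each of these products. The \emph{type} of a tuple $(x_i)_i$ is $(h_i(x_i))_i$, and the type of a word $w\in E^*$ is that of $(P_i(w))_i$. Membership in $K$ and in $L$ depends only on the type. A consistent tuple is \emph{good} if it has the type of a word of $K$, and \emph{bad} if it has the type of a word of $L\setminus K$.

\begin{definition}
An \emph{obstruction} is a family of pseudowords $p_i,s_i\in\widehat{E_i^*}$ and $u_i\in\widehat{E_{i,u}^*}$, for $i\in I$, such that $(p_is_i)_i$ is consistent and good, and $(p_iu_i)_i$ is consistent and bad.
\end{definition}

The tuple $(p_i)_i$ need not be consistent. In Example~\ref{ex}, the good pair $(c^\omega ac^\omega,c^\omega b)$ and the bad pair $(c^\omega a,c^\omega b)$ form an obstruction.

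\begin{theorem}\label{thm:obs}
For a multilevel plant, a finite union of products $K\subseteq L$ is finitely coordinable if and only if there is no obstruction.
\end{theorem}
\begin{proof}
Suppose that finitely many modes achieve $K$ and that there is an obstruction. Let $g_i$ be a morphism into a finite monoid that refines $h_i$ and recognizes the $i$th component of every mode. Lemma~\ref{lem:glue} gives words $w,v\in E^*$ with
\[
g_i(P_i(w))=g_i(p_is_i),\qquad g_i(P_i(v))=g_i(p_iu_i)\qquad(i\in I).
\]
Then $w\in K$ and $v\in L\setminus K$. Let $(M_i)_i$ be one of the modes that permits $w$. Choose words $p_i',s_i',u_i'$ with the same $g_i$-images as $p_i,s_i,u_i$. We have $p_i's_i'\in M_i$, $u_i'\in E_{i,u}^*$, and $p_i'u_i'\in L_i$. Prefix-closedness and controllability give $p_i'u_i'\in M_i$, and hence $P_i(v)\in M_i$. So the mode permits $v\notin K$, a contradiction.

For the converse, define for $k\ge1$ and $w\in K$
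\begin{equation}\label{eq:modes}
M_i^{k,w}=\overline{[P_i(w)]_k}\,E_{i,u}^*\cap L_i .
\end{equation}
The tuple $(M_i^{k,w})_i$ is a mode that permits $w$, and for each $k$ there are finitely many such modes. If $K$ is not finitely coordinable, then for every $k$ one of them permits a word outside $K$. Thus, for every $k$, there are $w\in K$, $v\in L\setminus K$, words $p_i,s_i$, and words $u_i\in E_{i,u}^*$ with
\[
P_i(v)=p_iu_i,\qquad p_is_i\in[P_i(w)]_k\qquad(i\in I).
\]
Pass to a subsequence along which all these words converge. The limits satisfy $P_i(v)=p_iu_i$ and $P_i(w)=p_is_i$, and the types are eventually constant. Hence the limits form an obstruction.
\end{proof}

\subsection{Elimination of events from prefix equations}
Let $\Gamma$ be a finite directed graph, possibly with loops and parallel edges. A \emph{labeling} assigns pseudowords $y_v$ to the vertices and $s_e$ to the edges so that
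\[
y_vs_e=y_w\qquad\text{for every edge }e:v\to w .
\]
We show that all labelings of $\Gamma$ are described by finitely many formulas.

An \emph{arrow} from $y$ to $y'$ is a pseudoword $s$ with $ys=y'$, taken together with its source $y$. It is a \emph{loop} if $y'=y$. If $s=ps'q$ is an arrow from $y$, then the arrow $s'$ from $yp$ is a \emph{factor} of $s$. A factor of a factor is again a factor. Given a labeling, an arrow is \emph{admissible} if it is a composition of finitely many, possibly zero, factors of edge labels. A vertex $v$ \emph{reaches} $w$ if there is an admissible arrow from $y_v$ to $y_w$. This is a preorder that contains the edge relation.

\begin{lem}\label{lem:absorb}
Suppose that a labeled graph has an edge and that all its vertices reach each other. Then there is an edge $e:v\to w$ such that $s_ez=s_e$ for every admissible loop $z$ at $y_w$.
\end{lem}
\begin{proof}
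Assume that every edge $e$ has an admissible loop $z_e$ at its target with $s_ez_e\ne s_e$. Join these loops by admissible arrows into one loop $\gamma$ that has every $z_e$ as a factor. Write $\gamma=f_1\cdots f_k$, where the $f_j$ are factors of edge labels. By Lemma~\ref{lem:pseudo}(iii), $\gamma=\gamma^k$.

If a composition $f_1\cdots f_k$ of arrows has $\gamma^k$ as a factor, then some $f_j$ has $\gamma$ as a factor. This is trivial for $k=1$. For $k>1$, apply Lemma~\ref{lem:pseudo}(i) to
\[
f_1\cdot(f_2\cdots f_k)=(p\gamma)\cdot(\gamma^{k-1}q).
\]
Either $\gamma$ is a factor of $f_1$, or $\gamma^{k-1}$ is a factor of $f_2\cdots f_k$ and induction applies.

So $\gamma$ is a factor of the label of some edge $e:v\to w$, and therefore so is $z_e$. That is, $s_e=pz_eq$ with $y_vp=y_w$. Then $q$ is a loop at $y_w$ as well. Lemma~\ref{lem:pseudo}(iii) gives $s_ez_e=pz_eqz_e=pz_eq=s_e$, a contradiction.
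\end{proof}

Let $\Delta$ be a finite graph with the same vertices as $\Gamma$. The \emph{terms} over $\Delta$ are defined as follows. Every path, including an empty one, is a term from its first to its last vertex. Terms can be concatenated if their ends match. If $\lambda$ is a term from $v$ to $v$, then so is $\lambda^-$. A \emph{substitution} $\theta$ assigns arbitrary pseudowords to the edges of $\Delta$ and extends to terms in the obvious way.

\begin{definition}
A \emph{scheme} for $\Gamma$ consists of such a graph $\Delta$, a term $\tau_e$ from $v$ to $w$ for each edge $e:v\to w$ of $\Gamma$, and a term $b_v$ ending in $v$ for each vertex $v$. For each edge $e:v\to w$ of $\Gamma$, the terms $b_v$ and $b_w$ must start in the same vertex, and
\[
b_v\tau_e=b_w
\]
must hold under every substitution. A labeling of $\Gamma$ is an \emph{instance} of the scheme if there is a substitution $\theta$ such that $\theta(\tau_e)=s_e$ for all $e$, and $y_v\theta(f)=y_w$ for every edge $f:v\to w$ of $\Delta$.
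\end{definition}

To \emph{root} a scheme at a vertex $r$, add to $\Delta$ a new edge from $r$ to every vertex, and prefix each $b_v$ with the new edge leading to its start. The result is a scheme in which all $b_v$ start in $r$. An instance remains an instance if there are arrows from $y_r$ to all $y_v$.

\begin{lem}\label{lem:schemes}
For every finite graph $\Gamma$, one can compute finitely many schemes such that every labeling of $\Gamma$ is an instance of one of them.
\end{lem}
\begin{proof}
Given a labeling, we construct a scheme and a substitution $\theta$ by induction on the total number of vertices and edges. We also ensure that $\theta(f)$ is admissible for every edge $f$ of $\Delta$. Since loops are idempotent, the value of every term is then an admissible arrow. If $\Gamma$ has no edges, empty paths serve as the $b_v$. Otherwise there are two cases.

\smallskip\noindent
(A) \emph{All vertices reach each other.} Take $e:v\to w$ from Lemma~\ref{lem:absorb}. Apply the induction hypothesis to $\Gamma$ without $e$, and root the scheme at $w$, using admissible arrows of $\Gamma$ as the values of the new edges. Add an edge $f:v\to w$ to $\Delta$, with $\theta(f)=s_e$. Put
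\[
\lambda=b_vf,\qquad \tau_e=f\lambda^-b_w,\qquad b'_x=\lambda\lambda^-b_x\quad\text{for every vertex }x .
\]
The identities for the other edges remain true with $b'$ in place of $b$, and
\[
b'_v\tau_e=\lambda\lambda^-\lambda\lambda^-b_w=b'_w
\]
under every substitution. Moreover, $\theta(\lambda^-b_w)$ is an admissible loop at $y_w$, so $\theta(\tau_e)=s_e$.

\smallskip\noindent
(B) \emph{The preorder has several classes.} Let $Z$ be a class that reaches no other class, and let $r\in Z$. No edge leaves $Z$. Apply the induction hypothesis to the subgraph on $Z$, and root the scheme at $r$, using admissible arrows of $\Gamma$. Denote its vertex terms by $c_w$, for $w\in Z$. If no edge enters $Z$, it suffices to add a scheme for the rest of $\Gamma$.

Otherwise, let $d_j:v_j\to w_j$, for $1\le j\le k$, be the edges that enter $Z$. We claim that there are pseudowords $t_j$ with
\begin{equation}\label{eq:enter}
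s_{d_j}=t_j\,\theta(c_{w_j}),\qquad y_{v_j}t_j=y_r .
\end{equation}
Write $\theta(c_{w_j})=f_1\cdots f_m$, where the $f_l$ are factors of edge labels. Suppose that we have $t$ with
\[
s_{d_j}=tf_{l+1}\cdots f_m,\qquad y_{v_j}t=y_rf_1\cdots f_l ,
\]
as we do for $l=m$. If $l\ge1$, apply Lemma~\ref{lem:pseudo}(i) to $y_{v_j}\cdot t=(y_rf_1\cdots f_{l-1})\cdot f_l$. One alternative is that $f_l=qt$ and $y_rf_1\cdots f_{l-1}q=y_{v_j}$. Then $r$ reaches $v_j\notin Z$, which is impossible. The other alternative gives the displayed equations for $l-1$. At $l=0$ we obtain \eqref{eq:enter}.

Consider the relation between indices $j$ and $l$ which states that $t_j=pt_l$ for some arrow $p$ from $y_{v_j}$ to $y_{v_l}$. It is transitive, and it is total by \eqref{eq:enter} and Lemma~\ref{lem:pseudo}(i). After renumbering, there are therefore $p_j$ with
\[
t_j=p_jt_1,\qquad y_{v_j}p_j=y_{v_1}\qquad(1\le j\le k).
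\]
Delete $Z$ from $\Gamma$, and replace each $d_j$ by an edge $d_j':v_j\to v_1$ labeled $p_j$. The new graph has fewer vertices and no more edges. Its labels are factors of labels of $\Gamma$. Apply the induction hypothesis to it, take the union of the two schemes, and add an edge $f:v_1\to r$ to $\Delta$, with $\theta(f)=t_1$. Define
\[
\tau_{d_j}=\tau_{d_j'}\,f\,c_{w_j},\qquad b_w=b_{v_1}f\,c_w\quad(w\in Z).
\]
Then $b_{v_j}\tau_{d_j}=b_{v_1}fc_{w_j}=b_{w_j}$ under every substitution, and the identities inside $Z$ are preserved. Also $\theta(\tau_{d_j})=p_jt_1\theta(c_{w_j})=s_{d_j}$.

\smallskip
The labeling influences the scheme only through finitely many choices: the edge $e$ in (A), and the set $Z$, the vertex $r$, and the edge $d_1$ in (B). Construction (A) yields a scheme for every edge $e$. Construction (B) yields one for every nonempty proper set $Z$ of vertices without outgoing edges, and for all $r$ and $d_1$. Running through all choices produces the required list.
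\end{proof}

\begin{definition}
A \emph{prefix system} over $A$ is a finite graph with three distinguished vertices $o,\alpha,\beta$ and a regular language $N_e\subseteq A^*$ on every edge $e$. A \emph{solution} is a labeling by pseudowords over $A$ with $y_o=\eps$ and $s_e\in\widehat{N_e}$ for all $e$. The system \emph{defines} the set of pairs $(y_\alpha,y_\beta)$ of its solutions. A relation is \emph{definable} if it is a finite union of relations defined by prefix systems.
\end{definition}

\begin{theorem}[Elimination]\label{thm:elim}
Definable relations are effectively closed under intersection and under natural projections, applied to both coordinates. Their emptiness is decidable.
\end{theorem}
\begin{proof}
Two systems are intersected by gluing them along $o$, $\alpha$, and $\beta$.

Let $\Sigma$ be a system over $A$ with graph $\Gamma$, and let $C\subseteq A$. Let $h$ be a morphism from $A^*$ onto a finite monoid that recognizes $\{\eps\}$ and all $N_e$. Take any scheme from Lemma~\ref{lem:schemes}, rooted at $o$. Take any map $\mu$ from the edges of its graph $\Delta$ into the monoid such that, when terms are evaluated in the monoid,
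\begin{equation}\label{eq:mu}
\mu(b_o)=h(\eps),\qquad \mu(\tau_e)\in h(N_e)\quad\text{for all }e .
\end{equation}
Form the system over $C$ with graph $\Delta$ and with the language $P_C(h^{-1}(\mu(f)))$ on each edge $f$. There are finitely many such systems, and they can be computed. We show that together they define the projection of the relation of $\Sigma$.

Consider a solution of $\Sigma$. Since $y_o=\eps$, there are arrows from $y_o$ to all $y_v$. So the solution is an instance of one of the rooted schemes, by a substitution $\theta$. The value $\theta(b_o)$ is a loop at $\eps$, and hence equals $\eps$. Therefore $\mu=h\circ\theta$ satisfies \eqref{eq:mu}, and the pseudowords $P_C(y_v)$ and $P_C(\theta(f))$ solve the corresponding system.

Conversely, let $(t_v,r_f)$ solve one of the new systems. Since closure commutes with projection, there are pseudowords $\theta(f)$ with $P_C(\theta(f))=r_f$ and $h(\theta(f))=\mu(f)$. Put $y_v=\theta(b_v)$ and $s_e=\theta(\tau_e)$. The identities of a scheme hold under every substitution, so this is a labeling of $\Gamma$. By \eqref{eq:mu} it solves $\Sigma$. Induction on terms shows that $t_vP_C(\theta(\tau))=t_w$ for every term $\tau$ from $v$ to $w$. Applied to $b_v$, which starts in $o$, this gives $P_C(y_v)=t_v$.

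To decide emptiness, project to $C=\emptyset$. A system over the empty event set has a solution if and only if all its languages are nonempty.
\end{proof}

\subsection{The decision procedure}
\begin{theorem}\label{thm:dec}
Problem~\ref{prob} is decidable for multilevel plants. If $K$ is finitely coordinable, finitely many modes that achieve $K$ can be computed.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:union}. If $K$ is not a finite union of products, the answer is negative. Otherwise compute the morphisms $h_i$ and the types of the words of $K$ and of $L\setminus K$. By Theorem~\ref{thm:obs}, it suffices to decide whether there is an obstruction with a given good type $(a_i)_i$ and a given bad type $(a_i')_i$.

For $i\in I$, let $R_{\{i\}}$ be the set of pairs $(ps,pu)$ with $p,s\in\widehat{E_i^*}$, $u\in\widehat{E_{i,u}^*}$, $h_i(ps)=a_i$, and $h_i(pu)=a_i'$. It is defined by the prefix system with one further vertex $\pi$ and the edges
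\[
o\xrightarrow{E_i^*}\pi,\quad \pi\xrightarrow{E_i^*}\alpha,\quad \pi\xrightarrow{E_{i,u}^*}\beta,\quad
o\xrightarrow{h_i^{-1}(a_i)}\alpha,\quad o\xrightarrow{h_i^{-1}(a_i')}\beta .
\]
The locations, the singletons, and $I$ form a tree under inclusion. For a node $X$, put $C_X=\bigcap_{i\in X}E_i$. If $i$ and $j$ lie in different children of $X$, every location containing both contains $X$, so $E_i\cap E_j=C_X$. Going up from the leaves, define
\[
R_X=\bigcap_{Y\text{ child of }X}P_{C_X}(R_Y).
\]
By induction, a pair belongs to $R_X$ if and only if it is the common projection to $C_X$ of pairs $(x_i,x_i')\in R_{\{i\}}$, for $i\in X$, such that both $(x_i)_{i\in X}$ and $(x_i')_{i\in X}$ are consistent. Hence the obstruction exists if and only if $R_I\ne\emptyset$. This is decidable by Theorem~\ref{thm:elim}.

If there is no obstruction, compute the modes \eqref{eq:modes} for $k=1,2,\dots$ until all their behaviors are contained in $K$. The proof of Theorem~\ref{thm:obs} shows that this happens for some $k$.
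\end{proof}

\section{A polynomial test for two subsystems}\label{sec:two}
Let $n=2$ and $C=E_1\cap E_2$. Two necessary conditions can be tested in polynomial time, and we assume both. The first is that $K$ is controllable with respect to $L$. The second is that the private events of the two subsystems commute in the minimal complete automaton of $K$. We use the notation $\pr xy$ of Lemma~\ref{lem:union}, with $x\in E_1^*$ and $y\in E_2^*$.

\subsection{Auxiliary results}
\begin{lem}\label{lem:pat0}
The language $K$ fails to be a finite union of products if and only if its minimal complete automaton has states $p,s,r,r'$ with $r\ne r'$, and there are words $x_1,x_2,x_3,y_1,y_2,y_3$ over one common word, such that
\begin{gather*}
p\pr{x_1}{y_1}=p,\qquad p\pr{x_2}{y_2}=r,\qquad r\pr{x_3}{y_3}=r,\\
p\pr{x_2}{y_1}=s,\qquad s\pr{x_3}{y_1}=s,\qquad s\pr{x_3}{y_2}=r',\qquad r'\pr{x_3}{y_3}=r'.
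\end{gather*}
\end{lem}
\begin{proof}
Given such states and words, the pseudowords
\begin{gather*}
\pr{x_1}{y_1}^\omega\pr{x_2}{y_2}\pr{x_3}{y_3}^\omega,\\
\pr{x_1}{y_1}^\omega\pr{x_2}{y_1}\pr{x_3}{y_1}^-\pr{x_3}{y_2}\pr{x_3}{y_3}^\omega
\end{gather*}
have the same local projections and lead from $p$ to $r$ and to $r'$. After a suitable prefix and suffix are added, exactly one of them lies in $\widehat K$. This is impossible for a finite union of products.

Conversely, let $K$ not be a finite union of products. Then the number of classes in the proof of Lemma~\ref{lem:union} is unbounded. Decoding the paths \eqref{eq:ida} gives words $\xi_0,\dots,\xi_4$, with $\xi_1,\xi_2,\xi_3$ over the same word $z$, such that for each $N$ the words
\[
\xi_0\,\xi_1^j\,\xi_2\,\xi_3^{N-j}\,\xi_4\qquad(0\le j\le N)
\]
are pairwise inequivalent. Let the automaton have $m$ states, and put $D=(m^2)!\,m!$ and $N=m+D+m^2$. Take a word $y$ that distinguishes $j=m$ from $j=m+D$. Cut its middle part into $N+1$ \emph{pieces} over $z$. Lengths are counted in pieces below.

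The two runs agree on the first $m$ pieces. Among these there is therefore a segment $\lambda$ of length between $1$ and $m$ which, paired with copies of $\xi_1$, fixes the state $p$ at its start. Among the last $m^2$ pieces there is a segment $\rho$ of length between $1$ and $m^2$ which, paired with copies of $\xi_3$, fixes the states of both runs at its start. These two states are distinct. Let $\eta$ be the segment between $\lambda$ and $\rho$. Within $\eta$, the word $\xi_2$ is preceded by $a$ pieces in the first run and by $a+D$ pieces in the second, for some $a$.

Let $T$ be a large multiple of $D$. Let $y_1$ be the power of $\lambda$ of length $T$, and let $y_2$ and $y_3$ be the first and second segments of length $T$ of $\eta\rho\rho\cdots$. Put
\[
x_1=\xi_1^T,\quad x_3=\xi_3^T,\quad x_2=\xi_1^a\xi_2\xi_3^{T-a-1},\quad x_2'=\xi_1^{a+D}\xi_2\xi_3^{T-a-D-1}.
\]
Then $\pr{x_1}{y_1}$ fixes $p$. The states $p\pr{x_2}{y_2}$ and $p\pr{x_2'}{y_2}$ are distinct, and both are fixed by $\pr{x_3}{y_3}$.

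Every transformation $g$ of $m$ states satisfies $g^{l+m!}=g^l$ for $l\ge m$. The quotients of $D$ by the lengths of $\lambda$ and $\rho$ are multiples of $m!$. For large $T$ it follows that $p\pr{x_2}{y_1}=p\pr{x_2'}{y_1}=:s$, that $\pr{x_3}{y_1}$ fixes $s$, and that $\pr{x_3}{y_3}$ fixes $r':=s\pr{x_3}{y_2}$. At least one of $p\pr{x_2}{y_2}$ and $p\pr{x_2'}{y_2}$ differs from $r'$, which gives the required states and words.
\end{proof}

Now let $K$ be a finite union of products, and let $Q$ be the product of the minimal complete automata of $K$ and $L$. Words of the same type act alike on $Q$. By Lemma~\ref{lem:glue}, the action of $\pr xy$ is therefore also defined for consistent pairs of pseudowords, and it respects concatenation. Consider the expressions
\begin{align*}
U&=\pr{x_0}{y_0}\pr{x_1}{y_1}^*\pr{x_2}{y_2}\pr{x_6}{y_6},\\
V&=\pr{x_0}{y_0}\pr{x_1}{y_1}^*\pr{x_2}{y_1}\pr{x_3}{y_1}\pr{x_4}{y_1}^*\pr{x_5}{y_2}\pr{x_7}{y_6},\\
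W&=\pr{x_0}{y_0}\pr{x_1}{y_1}^*\pr{x_1}{y_2}\pr{x_1}{y_6y_3}\pr{x_1}{y_4}^*\pr{x_2}{y_5}.
\end{align*}
Here $x_0,y_0$ lie over some $t$, the variables $x_6,x_7,y_6$ over some $r$, the variable $y_3$ over some $p$, and all the others over some $z$. For $W$ we require $z=rp$. An expression is read from the initial state of $Q$, and each starred factor is required to fix the state at which it is read. If this holds, the expression is \emph{good} when it ends in a state of $K$, and \emph{bad} when it ends in a state of $L\setminus K$.

\begin{lem}\label{lem:pat1}
An obstruction exists if and only if, possibly after exchanging the subsystems, there are words for which one of the following holds:
\begin{enumerate}
\item[(a)] $V$ is good, $U$ is bad, and $x_6\in E_u^*$;
\item[(b)] $U$ is good, $V$ is bad, and $x_3x_4x_5x_7\in E_u^*$;
\item[(c)] $W$ is good, $U$ is bad, and $x_6\in E_u^*$.
\end{enumerate}
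\end{lem}
\begin{proof}
For sufficiency, replace the first star of each expression by $\omega$ and the second by $\omega-2$. This does not change the state reached. With $x=x_0x_1^\omega x_2$ and $y=y_0y_1^\omega y_2y_6$, the local projections of $U$, $V$, and $W$ are
\[
(xx_6,\;y),\qquad(xx_3x_4^{\omega-2}x_5x_7,\;y),\qquad(x,\;yy_3y_4^{\omega-2}y_5).
\]
Each of (a)--(c) thus gives an obstruction.

For necessity, it suffices to find pseudowords that satisfy one of the conditions. Indeed, suppose that finitely many pseudowords lie over a common pseudoword. The projections of their $h_i$-classes to $C$ have a common point in their closures, and hence a common word. So the pseudowords can be replaced by words with the same $h_i$-images that lie over a common word. In (c), we first split each variable over $z=rp$ into two by Lemma~\ref{lem:pseudo}(ii).

We need a pumping property. \emph{If $x$ lies over $t$ and $tz=t$, then $x=x_0x_1x_2$ with $x_0$ over $t$, with $x_1,x_2$ over $z$, and with $h_1(x_0x_1)=h_1(x_0)$.} To see this, factor $x$ along $t=tz^N$ for large $N$, choose two proper prefixes of this factorization with the same image, and use $zz=z$. The same holds for the second subsystem.

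Suppose that there is an obstruction, so that $K$ is not finitely coordinable. In the proof of Theorem~\ref{thm:obs}, choose each word $v$ as short as possible in its mode. Since $K$ is controllable, the last event of $v$ is controllable. By symmetry, assume that it lies in $E_2$ for infinitely many $k$. Then $u_2=\eps$ along this subsequence. We obtain a good pair $(xs,ys')$ and a bad pair $(xu,y)$, where $u$ is uncontrollable.

Apply Lemma~\ref{lem:pseudo}(i) to $P_C(x)P_C(s)=P_C(y)P_C(s')$ and then Lemma~\ref{lem:pseudo}(ii). This lets us remove a consistent pair of suffixes from $s$ and $s'$ so that one of them becomes empty. The pair stays good, since $K$ is prefix-closed. Let $t=P_C(x)$.

\smallskip\noindent
(I) Let $s'=\eps$. Then $tP_C(s)=tP_C(u)$. By Lemma~\ref{lem:pseudo}(i), there are $z$ and $r$ with $tz=t$ such that one of $s,u$ lies over $r$ and the other over $zr$. Call the first $x_6$. Write the second as $\zeta x_7$, with $\zeta$ over $z$ and $x_7$ over $r$. Write $y=y'y_6$, with $y'$ over $t$ and $y_6$ over $r$. Pumping gives
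\[
x=x_0x_1x_2,\qquad y'=y_0y_1y_2,\qquad\zeta=x_3x_4x_5 .
\]
The starred factors of $U$ and $V$ do not change the type of what precedes them. The expression $U$ has the type of $(xx_6,y)$, and $V$ has the type of $(x\zeta x_7,y)$. So (a) holds if $x_6=u$, and (b) holds if $x_6=s$.

\smallskip\noindent
(II) Let $s=\eps$. Put $r=P_C(u)$, $p=P_C(s')$, and $z=rp$. Then $y$ lies over $tr$, and $trp=t$. Apply Lemma~\ref{lem:absorb} to the cycle with vertex labels $t,tr$ and edge labels $r,p$. It gives $prp=p$ or $rpr=r$.

If $prp=p$, then $pz=p$. Factor $x$ and $y$ as in (I), put $x_6=u$, and pump $s'=y_3y_4y_5$. Again the starred factors do not change types. The expression $W$ has the type of $(x,ys')$, and $U$ has the type of $(xu,y)$. So (c) holds.

If $rpr=r$, write $u=u'u''u'''$ with factors over $r$, $p$, and $r$. The pair $(xu'u'',ys')$ is consistent, and its components lie in $\widehat{L_1}$ and $\widehat{L_2}$. Hence it is good or bad. If it is bad, case (I) applies to it and the good pair $(x,ys')$. If it is good, so is its prefix $(xu',y)$, and case (I) applies to this prefix and the bad pair $(xu,y)$.
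\end{proof}

\subsection{The test}
\begin{theorem}\label{thm:poly}
For two subsystems, Problem~\ref{prob} is decidable in time polynomial in the sizes of $G_1$, $G_2$, and the generator of $K$.
\end{theorem}
\begin{proof}
After the two initial tests, it remains to test the conditions of Lemmas~\ref{lem:pat0} and~\ref{lem:pat1}. In condition (c), split the variables over $rp$ into two. Then try all choices of the intermediate states, whose number is a constant.

For each choice, the condition falls into independent groups of requirements of the form $q_j\pr{x_{a_j}}{y_{b_j}}=q_j'$, for $1\le j\le k$, where $k$ is a constant. The unknown words of one group lie over a common word, and some of them must be uncontrollable. Such words are built by repeatedly appending either a shared event to all of them or a private event to one of them, subject to the restrictions on uncontrollability. Hence a group is solvable if and only if $(q_j')_j$ is reachable from $(q_j)_j$ in the corresponding graph on $k$-tuples of states. This graph has polynomial size.
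\end{proof}

The morphisms $h_i$ are used only in the correctness proof and are not computed by the test. In the setting of \cite{KMS10}, one can therefore decide in polynomial time whether finitely many modes attain $\supC(K,L,E_u)$, for every regular prefix-closed specification $K$ given by a generator.

\section{Architectures that are not multilevel}\label{sec:undec}
\subsection{Auxiliary results}
We use a standard encoding of computations. Let $D$ be an event set, let $\lm,\rmk$ be two markers, and let $D_1=D\cup\{\lm,\rmk\}$. Let $D_2$ be a primed copy of $D_1$. A \emph{block} is a word of
\[
\{\lm\lm',\lm'\lm\}\,(D\cup D')^*\,\rmk'\rmk .
\]
Its two \emph{contents} are its projections to $D$ and to $D'$, with the primes removed.

\begin{lem}\label{lem:tm}
From a deterministic Turing machine one can compute $D$ and disjoint regular sets of blocks $R_0,R_1$ with the following properties.
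\begin{enumerate}
\item[(i)] The two contents of every block of $R_0$ are equal.
\item[(ii)] If the machine accepts the empty input, some $\rho_0\in R_0$ and $\rho_1\in R_1$ have the same projection to $D_1$ and the same projection to $D_2$.
\item[(iii)] If the machine halts and rejects the empty input, there is $\ell\ge1$ such that the two contents of every block of $R_1$ differ after truncation to length at most $\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D$ consist of the symbols used in configurations and a separator $\#$. Put $R_0=\lm\lm'\{dd'\mid d\in D\}^*\rmk'\rmk$. Let $\kappa_{\rm in}$ be the initial configuration, and let $\kappa^+$ denote the successor of a configuration $\kappa$. Consider the pairs
\[
\bigl(\kappa_0\#\kappa_1\#\cdots\kappa_m\#,\;\;\kappa_{\rm in}\#\kappa_0^+\#\cdots\kappa_{m-1}^+\#\bigr),\qquad m\ge0,
\]
where $\kappa_0,\dots,\kappa_{m-1}$ are nonhalting configurations and $\kappa_m$ is accepting. A finite transducer produces exactly these pairs. Writing the input and the primed output of each of its transitions in turn gives a regular set $R_1$ of blocks that start with $\lm'\lm$ and have exactly these pairs of contents.

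An accepting computation gives a pair with equal components, which proves (ii). If the machine rejects, let $\ell$ be the length of its computation written with separators. Suppose that the components of a pair agree after truncation. Then $\kappa_0=\kappa_{\rm in}$ and, inductively, $\kappa_0,\kappa_1,\dots$ follow the computation up to its rejecting configuration. No $\kappa_j$ is rejecting, so this is a contradiction.
\end{proof}

\subsection{Undecidability}
\begin{theorem}\label{thm:undec}
Let $\cA$ be an architecture that is not multilevel. Then Problem~\ref{prob} is undecidable for plants with architecture $\cA$, even if all events are controllable.
\end{theorem}
\begin{proof}
Choose $X,Y\in\cA$ and indices $i\in X\setminus Y$, $j\in X\cap Y$, and $l\in Y\setminus X$. Given a Turing machine, take $R_0$ and $R_1$ from Lemma~\ref{lem:tm}. Give the events of $D_1$ the location $X$ and those of $D_2$ the location $Y$. For every $Z\in\cA$, add one event with location $Z$, called a \emph{flag}.

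Let $\varphi$ list the flags of $E_i\cup E_l$ once each. Let $\varphi_i=P_i(\varphi)$, and let $\Phi_i$ be the set of proper subsequences of $\varphi_i$. Put $T_i=\lm D^*\rmk$ and
\[
L_i=\overline{(T_i\Phi_i)^*\,T_i\,\varphi_i}.
\]
Define $\varphi_l$, $\Phi_l$, and $L_l$ in the same way, with the primed events. Every other subsystem allows all words over those of its events that lie in $E_i\cup E_l$. The exception is subsystem $j$, which also requires the projection to $D_1\cup D_2$ to lie in $\overline{(R_0\cup R_1)^*}$.

Subsystem $i$ has \emph{finished} if its word ends with $\rmk\varphi_i$, and similarly for $l$. A word of $L$ is \emph{complete} if both have finished. A complete word has no proper extension in $L$, and its projection to $D_1\cup D_2$ is a nonempty sequence of whole blocks. Let $K$ be obtained from $L$ by removing the complete words whose last block is in $R_0$. This language is regular and prefix-closed.

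\smallskip\noindent
(I) \emph{If the machine halts and rejects, $K$ is finitely coordinable.} Take $\ell$ from Lemma~\ref{lem:tm}(iii). For each pair $\alpha\ne\beta$ of words over $D$ of length at most $\ell$, define a mode as follows. Subsystem $i$ may finish only if the truncated content that it has seen in the last block is $\alpha$. Subsystem $l$ may finish only if its truncated content is $\beta$. Nothing else is disabled.

By Lemma~\ref{lem:tm}(i), the behaviors of these modes lie in $K$. By Lemma~\ref{lem:tm}(iii), they cover the complete words of $K$. In any other word of $K$ at most one subsystem has finished, so at most one of $\alpha,\beta$ is prescribed, and the word is covered too.

\smallskip\noindent
(II) \emph{If the machine accepts, $K$ is not finitely coordinable.} Suppose that finitely many modes achieve $K$. Take $\rho_0,\rho_1$ from Lemma~\ref{lem:tm}(ii), and put
\[
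H=\{\rho_0P_k(\varphi)\mid k\in X\cap Y\}.
\]
By Definition~\ref{def:arch}, every $k\in X\cap Y$ misses a flag of $i$ and a flag of $l$. Thus $P_iP_k(\varphi)\in\Phi_i$ and $P_lP_k(\varphi)\in\Phi_l$. Consequently,
\[
H^*\rho_1\varphi\subseteq K,\qquad H^*\rho_0\varphi\subseteq L\setminus K .
\]
Form the product of complete deterministic automata for the languages $P_k^{-1}(M_k)$, over all $k$ and all modes. Consider the graph on its states whose steps are the words of $H$. Choose $p\in H^*$ leading from the initial state into a terminal strongly connected component of this graph. For every $\eta\in H$ there is then $q\in H^*$ such that $p\eta q$ and $p$ lead to the same state.

Let $(M_k)_k$ be one of the modes that permits $w=p\rho_1\varphi$, and let $v=p\rho_0\varphi$. If $k\notin X\cap Y$, then $P_k(v)=P_k(w)\in M_k$. If $k\in X\cap Y$, take $\eta=\rho_0P_k(\varphi)$ and the corresponding $q$. From $P_k(p)\in M_k$ we get $P_k(p\eta q)\in M_k$. Its prefix $P_k(p\eta)=P_k(v)$ then lies in $M_k$ as well. So the mode permits $v\notin K$, a contradiction.

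\smallskip
An algorithm for Problem~\ref{prob} would thus separate the machines that accept the empty input from those that halt and reject it. These two sets are recursively inseparable.
\end{proof}

\begin{cor}
For a fixed architecture $\cA$, Problem~\ref{prob} is decidable if and only if $\cA$ is multilevel. The same holds for the question whether a regular prefix-closed language is a finite union of products of regular prefix-closed languages.
\end{cor}
\begin{proof}
The first claim combines Theorems~\ref{thm:dec} and~\ref{thm:undec}. The second question is the case $E_u=\emptyset$ and $L_i=E_i^*$. If $E_u=\emptyset$, the answer for $K\subseteq L$ does not depend on the local plants, because every $M_i$ can be intersected with $L_i$. So Theorem~\ref{thm:undec} applies to this case too.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have asked whether one finite choice by a coordinator allows finite-state local supervisors to achieve a given global safety behavior, in particular the least restrictive one. The question is decidable exactly for the multilevel architectures, and in polynomial time for two subsystems. Whenever the answer is positive for a multilevel plant, the supervisors can be constructed.

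Several questions remain open. We have not determined the complexity of the general procedure, and the construction minimizes neither the number of modes nor the size of the supervisors. The results also do not cover nonblocking modes, partially observed subsystems, or coordinators that may change the mode a bounded number of times while the plant runs.

\end{document}
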